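\documentclass[a4paper,11pt]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Convergence Proof for the Proximal AMA Dynamical System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} Bitterlich, Csetnek and Wanka introduced a continuous-time version of the proximal alternating minimization algorithm and proved that its trajectories converge weakly to a saddle point of the Lagrangian. We give a short, self-contained proof of their theorem, including existence and uniqueness of the trajectories. It rests on one inequality for a time-dependent Bregman distance. It uses no second derivatives of the trajectories, no derivatives of the parameters, no cocoercivity and no case distinctions. The same argument gives a wider range for the step size and removes the conditions that tie the variable metrics to the Lipschitz constants of the gradients.

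\section{Introduction and preliminaries}

Many splitting algorithms are explicit discretizations of differential equations built from proximal maps. The gradient projection flow of Antipin \cite{antipin} and Bolte \cite{bolte} and the forward-backward flow of Abbas and Attouch \cite{aa} are the basic examples. For problems involving linear operators, Bo\c{t}, Csetnek and L\'aszl\'o \cite{bcl} studied a flow related to the proximal ADMM. Bitterlich, Csetnek and Wanka \cite{bcw} then did the same for Tseng's alternating minimization algorithm (AMA) \cite{tseng} and its proximal version \cite{bbcw}. This note gives a simpler proof of their main result, \cite[Theorem 15]{bcw}.

The setting is that of \cite{bcw}. Given real Hilbert spaces $\HH,\GG,\KK$, the problem is
\begin{equation}\label{primal}
\min_{x\in\HH,\,z\in\GG}\ \Phi(x,z):=f(x)+h_1(x)+g(z)+h_2(z)\quad\text{s.t.}\quad Ax+Bz=b.
\end{equation}
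The functions $f:\HH\to\R\cup\{+\infty\}$ and $g:\GG\to\R\cup\{+\infty\}$ are proper, convex and lower semicontinuous, and $f$ is $\sigma$-strongly convex for some $\sigma>0$. The functions $h_1:\HH\to\R$ and $h_2:\GG\to\R$ are convex and Fr\'echet differentiable, and their gradients have Lipschitz constants $L_{h_1},L_{h_2}\ge0$. The operators $A:\HH\to\KK$ and $B:\GG\to\KK$ are linear and bounded, $A\neq0$, and $b\in\KK$.

On the Hilbert space $\XX=\HH\times\GG\times\KK$ consider the Lagrangian
\[
L(x,z,y)=\Phi(x,z)+\langle y,b-Ax-Bz\rangle .
\]
Its saddle points are the triples $(x^*,z^*,y^*)$ with $L(x^*,z^*,y)\le L(x^*,z^*,y^*)\le L(x,z,y^*)$ for all $(x,z,y)\in\XX$. They form a set $\mathcal S$, which is described by the optimality conditions
\begin{equation}\label{kkt}
A^*y^*-\nabla h_1(x^*)\in\partial f(x^*),\qquad B^*y^*-\nabla h_2(z^*)\in\partial g(z^*),\qquad Ax^*+Bz^*=b.
\end{equation}

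We write $S_+(\HH)$ for the bounded, self-adjoint, positive semidefinite operators on $\HH$. For $M\in S_+(\HH)$ we put $\|x\|_M^2=\langle Mx,x\rangle$, and recall that $\|Mx\|^2\le\|M\|\,\|x\|_M^2$. The relation $M\succcurlyeq N$ means $M-N\in S_+(\HH)$. For operator-valued maps, monotonicity refers to this order and continuity to the operator norm.

We use the following textbook facts about a proper, convex, lower semicontinuous function $\psi$ (see \cite{bc}). It is weakly lower semicontinuous, $\partial\psi$ is monotone, and $\partial(\psi+k)=\partial\psi+\nabla k$ for every convex, Fr\'echet differentiable $k$. If $\psi$ is $\gamma$-strongly convex, then $\langle u-u',v-v'\rangle\ge\gamma\|v-v'\|^2$ for $u\in\partial\psi(v)$ and $u'\in\partial\psi(v')$, and $(\partial\psi)^{-1}$ is everywhere defined, single-valued and $\gamma^{-1}$-Lipschitz continuous.

Given $M_1:[0,+\infty)\to S_+(\HH)$, $M_2:[0,+\infty)\to S_+(\GG)$ and $c:[0,+\infty)\to(0,+\infty)$, the dynamical system of \cite{bcw} is
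\begin{equation}\label{ds}
\begin{cases}
\dot x+x\in(\partial f+M_1)^{-1}\big[M_1x+A^*y-\nabla h_1(x)\big],\\[1ex]
\dot z+z\in(\partial g+cB^*B+M_2)^{-1}\big[M_2z+B^*y+cB^*(b-A(\dot x+x))-\nabla h_2(z)\big],\\[1ex]
\dot y=c\,\big(b-A(x+\dot x)-B(z+\dot z)\big),\\[1ex]
(x,z,y)(0)=U^0\in\XX .
\end{cases}
\end{equation}
Here and below the argument $t$ is often omitted.

Section 2 fixes the notion of solution and checks that our assumptions follow from those of \cite[Theorem 15]{bcw}. Section 3 shows that \eqref{ds} is well posed, and Section 4 proves convergence. No result of \cite{bcw} is used.

The only earlier proof known to us is the one in \cite{bcw}, which follows the scheme of \cite{bcl}. For $U=(x,z,y)$, it obtains $\dot U\in L^2$ from an energy estimate that uses the Baillon--Haddad theorem, differentiates the parameters and treats four cases. It then deduces $\dot U(t)\to0$ from a long lemma on the existence and size of the second derivatives \cite[Lemma 12]{bcw}. We start from the same two monotonicity inequalities, and we expand $\|x+\dot x-x^*\|^2$ as is done there. Three changes shorten the rest.
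\begin{itemize}
\item The coupling between the blocks is controlled by completing one square. The smooth terms go into the energy as a Bregman distance, so they need not be estimated. Abbas and Attouch used such a term for the forward-backward flow \cite{aa} (see also \cite[formula (21)]{csetnek}), building on \cite{antipin,bolte}. The factor $4$ in our step size bound also has a counterpart in \cite{aa}.
\item At a fixed point of $\XX$, our energy is visibly nonincreasing in time. Hence the parameters are never differentiated.
\item We do not prove $\dot U(t)\to0$. To identify a cluster point, it is enough to move to nearby times at which the speed is small. This device is classical for monotone evolution equations (see \cite{bruck} and \cite[Section 6]{ps}); a weighted form appears in \cite[Lemma A.5]{he}.
\end{itemize}
The last step is Opial's argument \cite{opial}, in a form known for variable metrics \cite{cv} and variable Bregman distances \cite{nguyen}. We write it out in full.

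\section{Solution concept and assumptions}

\begin{definition}
A \emph{strong global solution} of \eqref{ds} is a locally absolutely continuous map $U=(x,z,y):[0,+\infty)\to\XX$ with $U(0)=U^0$ that satisfies the first three relations of \eqref{ds} almost everywhere.
\end{definition}

Substituting the third relation into the second, we can rewrite the three relations as
\begin{equation}\label{ds2}
\begin{cases}
A^*y-M_1\dot x-\nabla h_1(x)\in\partial f(x+\dot x),\\[.5ex]
B^*(y+\dot y)-M_2\dot z-\nabla h_2(z)\in\partial g(z+\dot z),\\[.5ex]
\dot y=c\,\big(b-A(x+\dot x)-B(z+\dot z)\big).
\end{cases}
\end{equation}
Throughout Sections 3 and 4 we assume the following.
\begin{itemize}
\item[(A1)] The maps $M_1$, $M_2$ and $c$ are continuous and nonincreasing.
\item[(A2)] There is $\epsilon>0$ with $\epsilon\le c(t)\le\frac{4\sigma}{\|A\|^2}-\epsilon$ for all $t\ge0$.
\item[(A3)] There is $\beta>0$ with $M_2(t)+c(t)B^*B\succcurlyeq\beta\,\Id$ for all $t\ge0$.
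\end{itemize}
In particular the parameters are bounded, since $\|M_i(t)\|\le\|M_i(0)\|$ and $c(t)\le c(0)$.

\begin{remark}\label{compare}
In \cite[Theorem 15]{bcw}, weak convergence to a saddle point is proved when $\mathcal S\ne\emptyset$ and the following hold.
\begin{itemize}
\item[(a)] For $i=1,2$, the map $M_i$ is locally absolutely continuous and nonincreasing, has bounded derivative, and satisfies $M_i(t)\succcurlyeq\frac{L_{h_i}}4\Id$.
\item[(b)] For some $\epsilon>0$, either $c$ is nonincreasing and Lipschitz continuous with values in $[\epsilon,\sigma/\|A\|^2-\epsilon]$, or $c$ is a constant in $[\epsilon,2\sigma/\|A\|^2-\epsilon]$.
\item[(c)] For some $\alpha>0$, either $M_2(t)-\frac{L_{h_2}}4\Id\succcurlyeq\alpha\,\Id$ for all $t$, or $B^*B\succcurlyeq\alpha\,\Id$.
\end{itemize}
Conditions (a) and (b) give (A1) and (A2). The two alternatives in (c) give (A3) with $\beta=\alpha$ and $\beta=\epsilon\alpha$, respectively. Theorem \ref{main} below therefore contains \cite[Theorem 15]{bcw}. Condition (A3) is the condition (\emph{Cstrong}) used for well-posedness in \cite{bcw}.
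\end{remark}

\section{Existence and uniqueness of the trajectories}

We use the Picard--Lindel\"of theorem in its global form. If $\Gamma:[0,+\infty)\times\XX\to\XX$ is continuous, and Lipschitz continuous in the second variable uniformly in the first, then the equation $U(t)=U^0+\int_0^t\Gamma(s,U(s))\,ds$ has exactly one continuous solution on $[0,+\infty)$. This solution is of class $C^1$.

\begin{theorem}\label{exist}
For every $U^0\in\XX$ there is exactly one strong global solution of \eqref{ds}. It is of class $C^1$ and satisfies \eqref{ds2} for every $t\ge0$.
\end{theorem}

\begin{proof}
Both inverses in \eqref{ds} have the form $J_t=(\partial\psi+N(t))^{-1}$, where $N$ is continuous and $\psi+\frac12\|\cdot\|^2_{N(t)}$ is $\gamma$-strongly convex, with $\gamma=\sigma$ or $\gamma=\beta$. So $J_t$ is everywhere defined, single-valued and $\gamma^{-1}$-Lipschitz continuous. If $v=J_sa$, then $v=J_t\big(a+(N(t)-N(s))v\big)$. Therefore
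\[
\|J_ta'-J_sa\|\le\gamma^{-1}\big(\|a'-a\|+\|N(t)-N(s)\|\,\|J_sa\|\big),
\]
and $(t,a)\mapsto J_ta$ is continuous.

Read from top to bottom, \eqref{ds} now expresses $\dot x$, then $\dot z$, then $\dot y$ in terms of $(t,U)$, so it has the form $\dot U=\Gamma(t,U)$. The map $\Gamma$ is built by sums and compositions from jointly continuous maps whose Lipschitz constants in the space variable are bounded in $t$. Hence the Picard--Lindel\"of theorem applies. The strong global solutions are exactly the continuous solutions of its integral equation.
\end{proof}

\section{Convergence of the trajectories}

We first define the energy. Put
\[
\delta=\frac{\epsilon^2}{4\,(\|A\|^{-2}+1+c(0)^2)},\qquad \mu=\delta\min\Big\{1,\frac{\beta}{c(0)}\Big\}.
\]
Then $0<\mu\le\delta\le1$ and $\delta\le c(t)^2$, so (A3) gives
\begin{equation}\label{pos}
cM_1+\delta\,\Id\succcurlyeq\mu\,\Id,\qquad cM_2+\delta B^*B\succcurlyeq\frac\delta c\,(M_2+cB^*B)\succcurlyeq\mu\,\Id .
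\end{equation}
Consequently the block diagonal operator
\[
W(t)=\diag\big(c(t)M_1(t)+2\delta\,\Id,\ \ c(t)M_2(t)+2\delta B^*B,\ \ \Id\big)
\]
on $\XX$ satisfies $W(t)\succcurlyeq\mu\,\Id$. By (A1) it is continuous and nonincreasing in $t$. Let $h(x,z,y)=h_1(x)+h_2(z)$, and for $U,V\in\XX$ set
\begin{align*}
D_t(U,V)&=\tfrac12\|U-V\|_{W(t)}^2+c(t)\big(h(U)-h(V)-\langle\nabla h(V),U-V\rangle\big),\\
G_t(U,V)&=W(t)(U-V)+c(t)\big(\nabla h(U)-\nabla h(V)\big).
\end{align*}
Thus $D_t$ is the Bregman distance of $\frac12\|\cdot\|^2_{W(t)}+c(t)h$, and $G_t$ is its gradient with respect to $U$. Since $h$ is convex, the factor multiplying $c(t)$ in $D_t$ is nonnegative. Hence
\begin{equation}\label{D}
D_s(U,V)\ge D_t(U,V)\ge\frac\mu2\|U-V\|^2\qquad\text{for }0\le s\le t.
\end{equation}
The next lemma is the only estimate along the trajectory that we need.

\begin{lemma}\label{key}
Let $U=(x,z,y)$ solve \eqref{ds} and let $V=(x^*,z^*,y^*)\in\mathcal S$. Then for all $t\ge0$
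\begin{equation}\label{keyineq}
\langle G_t(U(t),V),\dot U(t)\rangle+\mu\|\dot U(t)\|^2\le0 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $t$ and write
\[
p=x+\dot x-x^*,\quad q=z+\dot z-z^*,\quad \xi=\nabla h_1(x)-\nabla h_1(x^*),\quad \zeta=\nabla h_2(z)-\nabla h_2(z^*).
\]
Compare \eqref{ds2} with \eqref{kkt}. The equations give $\dot y=-c(Ap+Bq)$. Since $\partial f$ is $\sigma$-strongly monotone and $\partial g$ is monotone, the inclusions give
\[
\langle M_1\dot x+\xi,p\rangle+\sigma\|p\|^2\le\langle y-y^*,Ap\rangle,\qquad
\langle M_2\dot z+\zeta,q\rangle\le\langle y-y^*+\dot y,Bq\rangle .
\]
Adding these and multiplying by $c$, we get
\begin{equation}\label{sum}
c\langle M_1\dot x+\xi,p\rangle+c\langle M_2\dot z+\zeta,q\rangle+\langle y-y^*,\dot y\rangle+Q\le0,
\end{equation}
where $Q=c\sigma\|p\|^2+c^2\langle Ap+Bq,Bq\rangle$. Put $r=Bq+\frac12Ap$. Completing the square and using (A2),
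\[
Q=c\Big(\sigma\|p\|^2-\frac c4\|Ap\|^2\Big)+c^2\|r\|^2\ \ge\ \epsilon^2\Big(\frac14\|A\|^2\|p\|^2+\|r\|^2\Big).
\]
Since $Bq=r-\frac12Ap$ and $\dot y=-c(r+\frac12Ap)$, each of the numbers $\|A\|\|p\|$, $\|Bq\|$ and $\|\dot y\|/c(0)$ is at most $2\sqrt Q/\epsilon$. By the choice of $\delta$,
\begin{equation}\label{Q}
Q\ge\delta\big(\|p\|^2+\|Bq\|^2+\|\dot y\|^2\big).
\end{equation}
Now expand $p=(x-x^*)+\dot x$ and $q=(z-z^*)+\dot z$. Dropping the nonnegative terms $c\langle\xi,x-x^*\rangle$, $c\langle\zeta,z-z^*\rangle$, $\delta\|x-x^*\|^2$ and $\delta\|B(z-z^*)\|^2$, we find
\begin{align*}
c\langle M_1\dot x+\xi,p\rangle+\delta\|p\|^2&\ge\langle(cM_1+2\delta\,\Id)(x-x^*)+c\xi,\dot x\rangle+\|\dot x\|^2_{cM_1+\delta\Id},\\
c\langle M_2\dot z+\zeta,q\rangle+\delta\|Bq\|^2&\ge\langle(cM_2+2\delta B^*B)(z-z^*)+c\zeta,\dot z\rangle+\|\dot z\|^2_{cM_2+\delta B^*B}.
\end{align*}
Insert \eqref{Q} and these two inequalities into \eqref{sum}. The inner products add up to $\langle G_t(U,V),\dot U\rangle$. By \eqref{pos} and $\delta\ge\mu$, the squares add up to at least $\mu\|\dot U\|^2$.
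\end{proof}

\begin{theorem}\label{main}
Suppose that \emph{(A1)--(A3)} hold and that $L$ has a saddle point. Then for every $U^0\in\XX$ the unique strong global solution $U(t)$ of \eqref{ds} converges weakly, as $t\to+\infty$, to a saddle point of $L$.
\end{theorem}

\begin{proof}
\emph{Step 1: the energy decreases.} Let $V\in\mathcal S$. The function
\[
e(t)=D_t(U(t),V)+\mu\int_0^t\|\dot U(s)\|^2ds
\]
is continuous. By \eqref{D}, $D_{t+s}(U(t+s),V)\le D_t(U(t+s),V)$ for $s>0$. The chain rule and Lemma \ref{key} therefore give, for every $t\ge0$,
\[
\limsup_{s\downarrow0}\frac{e(t+s)-e(t)}s\le\langle G_t(U(t),V),\dot U(t)\rangle+\mu\|\dot U(t)\|^2\le0 .
\]
A continuous function whose upper right Dini derivative is nowhere positive is nonincreasing. So $e$ is nonincreasing, and hence so is $t\mapsto D_t(U(t),V)$. In view of \eqref{D},
\begin{equation}\label{conseq}
U\text{ is bounded},\qquad\int_0^{+\infty}\|\dot U(s)\|^2ds<+\infty,\qquad \ell(V):=\lim_{t\to+\infty}D_t(U(t),V)\text{ exists in }\R .
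\end{equation}

\emph{Step 2: weak cluster points are saddle points.} Suppose that $t_n\to+\infty$ and $U(t_n)\rightharpoonup(\bar x,\bar z,\bar y)$. Let $s_n$ minimize $\|\dot U\|$ on $[t_n,t_n+1]$. Both $\|\dot U(s_n)\|$ and $\|U(s_n)-U(t_n)\|$ are at most
\[
\int_{t_n}^{t_n+1}\|\dot U(s)\|\,ds\le\Big(\int_{t_n}^{+\infty}\|\dot U(s)\|^2ds\Big)^{1/2}\longrightarrow0 .
\]
Hence $(x_n,z_n,y_n):=U(s_n)+\dot U(s_n)\rightharpoonup(\bar x,\bar z,\bar y)$. At time $s_n$, the relations \eqref{ds2} read
\[
A^*y_n+u_n\in\partial(f+h_1)(x_n),\qquad B^*y_n+v_n\in\partial(g+h_2)(z_n),\qquad Ax_n+Bz_n=b-\frac{\dot y(s_n)}{c(s_n)},
\]
where
\begin{align*}
u_n&=\nabla h_1(x_n)-\nabla h_1(x(s_n))-M_1(s_n)\dot x(s_n)-A^*\dot y(s_n),\\
v_n&=\nabla h_2(z_n)-\nabla h_2(z(s_n))-M_2(s_n)\dot z(s_n).
\end{align*}
The gradients are Lipschitz continuous, $M_1$ and $M_2$ are bounded, and $c\ge\epsilon$. So $u_n\to0$, $v_n\to0$ and $Ax_n+Bz_n\to b$, all in norm. In particular $A\bar x+B\bar z=b$. For any $(x',z')\in\HH\times\GG$, the two subgradient inequalities add up to
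\[
\Phi(x',z')\ge\Phi(x_n,z_n)+\langle y_n,Ax'+Bz'-(Ax_n+Bz_n)\rangle+\langle u_n,x'-x_n\rangle+\langle v_n,z'-z_n\rangle .
\]
In each inner product one factor converges in norm and the other weakly. As $\Phi$ is weakly lower semicontinuous, we obtain $\Phi(x',z')\ge\Phi(\bar x,\bar z)+\langle\bar y,Ax'+Bz'-b\rangle$. Thus
\[
L(x',z',\bar y)\ge\Phi(\bar x,\bar z)=L(\bar x,\bar z,y')\qquad\text{for all }(x',z',y')\in\XX,
\]
which means that $(\bar x,\bar z,\bar y)\in\mathcal S$.

\emph{Step 3: there is only one weak cluster point.} Let $V_1$ and $V_2$ be weak sequential cluster points of $U(t)$ as $t\to+\infty$, and put $d=V_1-V_2$. Both lie in $\mathcal S$ by Step 2. For $s\le t$ we have $W(0)\succcurlyeq W(s)-W(t)\succcurlyeq0$, so
\[
\|W(s)d-W(t)d\|^2\le\|W(0)\|\,\big(\|d\|^2_{W(s)}-\|d\|^2_{W(t)}\big).
\]
The nonnegative, nonincreasing functions $\|d\|^2_{W(t)}$ and $c(t)$ have limits. Hence $W(t)d$, and with it $G_t(V_1,V_2)$, converges in norm as $t\to+\infty$. Expanding the definitions gives the usual three-point identity
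\[
D_t(U(t),V_2)-D_t(U(t),V_1)=D_t(V_1,V_2)+\langle G_t(V_1,V_2),U(t)-V_1\rangle .
\]
Let $t\to+\infty$ along a sequence on which $U(t)\rightharpoonup V_1$. The inner product tends to $0$, so \eqref{D} and \eqref{conseq} give $\ell(V_2)-\ell(V_1)\ge\frac\mu2\|d\|^2$. By symmetry, $\ell(V_1)-\ell(V_2)\ge\frac\mu2\|d\|^2$. Hence $d=0$.

The bounded trajectory $U$ thus has exactly one weak sequential cluster point. It converges weakly to this point, which belongs to $\mathcal S$.
\end{proof}

For the following choice of metrics, considered in \cite[Remark 5 and Corollary 16]{bcw}, the second line of \eqref{ds} is a proximal step for $g$. No restriction involving $L_{h_1}$ or $L_{h_2}$ is needed.

\begin{corollary}
Let $B\ne0$ and $\mathcal S\neq\emptyset$, and let $c$ be a continuous, nonincreasing function satisfying \emph{(A2)}. Let $\tau:[0,+\infty)\to(0,+\infty)$ be continuous with $\tau c\|B\|^2\le1$, and take $M_1=0$ and $M_2=\tau^{-1}\Id-cB^*B$. If $M_2$ is nonincreasing, as it is for $\tau=a/c$ with $0<a\le\|B\|^{-2}$, then every trajectory of \eqref{ds} converges weakly to a point of $\mathcal S$.
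\end{corollary}

\begin{proof}
We have $M_2\succcurlyeq0$ and $M_2+cB^*B=\tau^{-1}\Id\succcurlyeq\epsilon\|B\|^2\Id$, so Theorem \ref{main} applies.
\end{proof}

\begin{remark}
The proof in \cite{bcw} also yields $x(t)\to x^*$ and $Bz(t)\to Bz^*$ in norm for every $(x^*,z^*,y^*)\in\mathcal S$. To recover this, keep the terms $\delta\|x-x^*\|^2$ and $\delta\|B(z-z^*)\|^2$ on the left of \eqref{keyineq}. Step 1 then shows that both are integrable on $[0,+\infty)$. Their derivatives are integrable too, because $\dot U\in L^2$. Hence both tend to $0$.
\end{remark}

\section{Conclusions and perspective}

Weak convergence of the proximal AMA dynamics follows from the first-order inequality \eqref{keyineq} and two elementary limit arguments. For continuous, nonincreasing parameters, it suffices to have a saddle point, the well-posedness condition (A3) and the step size bound (A2).

Two questions are not addressed here.

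(i) The upper bound on $c$ is used only to obtain \eqref{Q}. We do not know whether it is necessary. The forward-backward flow for convex minimization converges for every positive step size \cite{aa}.

(ii) The conditions $M_i\succcurlyeq\frac{L_{h_i}}4\Id$ disappear because $\langle\nabla h(U)-\nabla h(V),\dot U\rangle$ is an exact derivative. After discretization this holds only up to an error term. It would be useful to know for which time steps a relaxed proximal AMA scheme converges under discrete analogues of (A1)--(A3).

\end{document}
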